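# The Minimax Cost of Stragglers in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In over-the-air federated learning (OTA-FL), all clients transmit at a common deadline, however much local work they have finished. Existing guarantees for proximal federated methods are governed by the slowest participant. We determine what slow clients cost an optimal algorithm. Suppose that client $k$ computes $E_k$ gradients per round, that the $K$ local losses are $L$-smooth and $\bar L$-weakly convex with gradient dissimilarity $B$, and that the uplink has signal-to-noise ratio $\tau$. In high dimension, for $B$ between a constant and $\min\{K,\sqrt{L/\bar L}\}$, the minimax number of rounds needed to approach an $\epsilon$-stationary point is of order

$$
\frac{\bar L\Delta}{\epsilon}\Bigg[B+\frac{B^2}{K^2\tau}+\sqrt{\frac{L}{\bar L}\cdot\frac1K\sum_{k>K/B^2}\frac1{E_k^2}}\Bigg],\qquad E_1\le\dots\le E_K,
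$$

where $\Delta$ is the initial gap. The slowest $K/B^2$ clients cost nothing, and this cutoff is sharp up to a factor arbitrarily close to one. The other clients count through the quadratic mean of their inverse budgets. The costs of stragglers and channel noise add. An analog proximal method attains the bound without logarithmic factors. The lower bound covers every randomized algorithm and every channel code with feedback.

## I. Introduction

Federated learning (FL) trains a shared model on data that remains on edge devices [2]. OTA-FL lets these devices transmit simultaneously, so that the multiple access channel (MAC) adds their updates [3]. This saves bandwidth, but the sum is noisy and all devices must meet the same deadline.

The deadline matters because devices compute at different speeds. A system can wait for its stragglers, drop them, or accept their partial work. FedProx [4] accepts partial work through inexact proximal updates. Shaban, Shah and Prasad [1] carry this idea to noisy fading channels with RoCo-FL, and observe large gains over dropping. Both analyses, however, use the largest inexactness level among the participants. Their bounds therefore do not distinguish a network with a few slow clients from one in which everybody is slow. This leaves open how much partial work is worth, when it can be discarded, and whether channel noise makes stragglers more expensive.

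Several other methods allow unequal local work, including FedNova [5], CHARGE-FL [6] and GradSkip [7]. The closest algorithmic ideas are gradient sliding [8] and communication sliding [9]. Zhang and Jaillet [10] combine sliding with unequal communication rates for non-smooth convex problems. Their upper bounds involve averages of these rates or of their squares, and are linear in a gradient dissimilarity.

The round lower bounds of [11]–[13] give all clients the same computing power. Tyurin and Richtárik [14] allow unequal speeds, and obtain harmonic and arithmetic means that arise from collecting stochastic gradients. Su et al. [15] bound the error caused by missing clients when their fraction is a small multiple of $1/B^2$. Jha [16] gives limits for convex optimization over a Gaussian MAC. To our knowledge, the optimal dependence on a whole profile of local budgets was unknown in the setting of [1], [4], even with a noiseless uplink.

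### A. Contributions

- **An algorithm for arbitrary budgets.** In Paced-FL, each client runs an accelerated local solver at its own pace. Client $k$ adds an error proportional to $1/E_k^2$, and the channel averages these errors. The guarantee covers noise and fading, and has no heterogeneity floor or minimum signal-to-noise ratio (SNR).
- **A matching lower bound for stragglers.** We build one instance in which all speed classes obstruct progress at once. It gives the quadratic mean and the sharp cutoff. This is the main result.
- **The joint cost with channel noise.** An energy lower bound for arbitrary codes shows that the noise term is also optimal.

Table I compares the guarantees. Section II gives the model and algorithm, Sections III and IV state the upper and lower bounds, and Section V concludes. The proofs are in the Appendix.

**Table I. Dependence of round bounds on local work.**

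| Method | Noisy MAC | Local work enters through | Lower bound for every budget profile |
|---|---|---|---|
| FedProx [4] | no | largest inexactness | no |
| RoCo-FL [1] | yes | largest inexactness | no |
| Distributed version of [17] | no | one step per round | no |
| Paced-FL | yes | trimmed quadratic mean of $1/E_k$ | yes |

## II. Problem Statement and Proposed Algorithm

There are $K\ge2$ clients with losses $f_k:\mathbb R^d\to\mathbb R$, and $F=\frac1K\sum_kf_k$. In round $t$, client $k$ evaluates $(f_k,\nabla f_k)$ at up to $E_k$ adaptively chosen points. It then transmits $x_k^t\in\mathbb R^d$, and the server receives

$$
y^t=\sum_kx_k^t+w^t,\qquad w^t\sim\mathcal N(0,\sigma^2I_d).
$$

The downlink is noiseless. Queries and signals may be arbitrary functions of shared randomness, past channel outputs and the client's own past evaluations. After $T$ rounds the server outputs a point. On every admissible instance, the protocol must satisfy

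$$
\frac1{KT}\sum_{k,t}\mathbb E\|x_k^t\|^2\le P. \tag{1}
$$

As in [1], the SNR is $\tau=P/(d\sigma^2)$.

### A. Data and System Heterogeneity

An instance is admissible if it satisfies the following assumptions.

**Assumption 1.** Each $\nabla f_k$ is $L$-Lipschitz, each $f_k+\frac{\bar L}2\|\cdot\|^2$ is convex, where $0<\bar L\le L$, and $F(0)-\inf F\le\Delta$.

**Assumption 2 ($(B,H)$-local gradient dissimilarity).** With $B\ge1$ and $H\ge0$, for all $\theta$,
$$\frac1K\sum_k\|\nabla f_k(\theta)\|^2\le B^2\|\nabla F(\theta)\|^2+H^2 .$$

We use the usual criterion for weakly convex problems [19].

**Definition 1.** A point is *$\epsilon$-nearly stationary* if it lies within distance $\sqrt\epsilon/\bar L$ of a point $\theta$ with $\|\nabla F(\theta)\|^2\le\epsilon$. The *minimax round complexity* $T^*$ is the least $T$ for which some protocol outputs such a point with probability at least $3/4$ on every admissible instance.

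Order the integer budgets as $1\le E_1\le\dots\le E_K$, and put

$$
\kappa=\frac L{\bar L},\qquad \bar N=\frac{\bar L\Delta}\epsilon,\qquad Q(s)=\Big(\frac1K\sum_{k>s}E_k^{-2}\Big)^{1/2}.
$$

We fix a margin $\gamma\in(0,1)$. The positive constants $c,C$ depend only on $\gamma$ and may change from line to line. Finally, let

$$
h_0=\gamma^2\sqrt\epsilon/1000,\qquad \rho=\max\{B,H/h_0\}.
$$

### B. Aggregation in the Presence of Fading

The upper bound also allows fading. The signal of client $k$ is then multiplied by a gain $r_k^t$, with the phase compensated. The gains are i.i.d. and known to their clients. We use truncated channel inversion [3] with threshold $\hat r$, and write $q=\Pr(r_k^t\ge\hat r)>0$. To aggregate vectors $u_k^t$, the clients and server use

$$
x_k^t=\sqrt p\,\frac{\hat r}{r_k^t}\,\mathbf 1\{r_k^t\ge\hat r\}\,u_k^t,\qquad
\hat u^t=\frac{y^t}{\sqrt p\,\hat rqK},\qquad p=\frac P{q\rho^2\epsilon}. \tag{2}
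$$

The estimate $\hat u^t$ is unbiased for $\frac1K\sum_ku_k^t$. Its variance is at most

$$
\omega\Big(\frac1K\sum_k\|u_k^t\|^2+\rho^2\epsilon\Big),\qquad
\omega=\frac{1-q}{qK}+\frac1{q\hat r^2K^2\tau}. \tag{3}
$$

Without fading, $q=\hat r=1$ and $\omega=1/(K^2\tau)$.

### C. Proposed Algorithm: Paced-FL

Only the clients in $\mathcal S=\{k:k>(1-\gamma)K/\rho^2\}$ work. The others send zero. Each phase of the algorithm approximates one proximal step on their losses. Clients use accelerated steps in the form of [20], coupled by a sliding primal–dual scheme in the spirit of [8], [9]. The server uses optimistic dual averaging [21].

The parameters are

$$
\Lambda=\rho+\omega\rho^2+\sqrt\kappa\,Q\big((1-\gamma)K/\rho^2\big),\qquad \alpha=\frac{\gamma^2}{128},\qquad R=\Big\lceil\frac{10^8\Lambda}{(\gamma\alpha)^4}\Big\rceil,
$$
$$
\lambda=\frac{4\bar L}\gamma,\qquad \nu=\lambda-\frac{\bar L|\mathcal S|}K,\qquad \eta=\frac{\rho^2\lambda}{\alpha^2},\qquad b_t=\frac{2t-1}{R^2}.
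$$

Client $k$ uses its own weights

$$
a_i=\frac{2i-1}{(RE_k)^2},\qquad A_i=\frac{i^2}{(RE_k)^2},\qquad c_k=\frac{8L}{(RE_k)^2}.
$$

Whatever its budget, its weights in round $t$ sum to $b_t$. All clients thus follow the same schedule, and slow clients follow it on a coarser grid.

**Algorithm 1 (Paced-FL).** Start at $\theta=0$ and run $\lceil\lambda\Delta/h_0^2\rceil$ phases. In a phase with center $\theta$, put $\phi_k(v)=f_k(\theta+v)+\frac{\bar L}2\|v\|^2$ and set $v_0,\bar v_0,u_k^0,\hat u^0$ to zero. For $t=1,\dots,R$:

1. The server broadcasts
$$z^t=-\frac{\sum_{s<t}b_s\hat u^s+b_t\hat u^{t-1}}{\alpha^2\lambda+\nu t^2/R^2}.$$
2. Each $k\in\mathcal S$ computes, for $i=(t-1)E_k+1,\dots,tE_k$,
$$
\begin{aligned}
g_i&=\nabla\phi_k\big((A_{i-1}\bar v_{i-1}+a_iv_{i-1})/A_i\big),\\
v_i&=\arg\min_v\ a_i\Big[\langle g_i-u_k^{t-1},v\rangle+\frac{\eta b_t}2\|v-z^t\|^2\Big]+\frac{c_k}2\|v-v_{i-1}\|^2,\\
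\bar v_i&=(A_{i-1}\bar v_{i-1}+a_iv_i)/A_i .
\end{aligned}
$$
3. It sets $u_k^t=u_k^{t-1}+\eta\sum_ia_i(z^t-v_i)$, summing over this round's steps. The server obtains $\hat u^t$ through (2).

The next center is $\theta+\sum_tb_tz^t$. The output is the center of a uniformly random phase.

## III. Convergence Analysis: Upper Bound

The analysis rests on an inequality for a single client. It holds for every broadcast sequence, so it is unaffected by the channel and by the other clients.

**Lemma 1.** For any $v^*$, with $u_k^*=\nabla\phi_k(v^*)$, any sequence $(z^t)$ and any $s\le R$,

$$
\sum_{t\le s}b_t\langle u_k^t-u_k^*,z^t-v^*\rangle\ge
\frac{\|u_k^s-u_k^*\|^2-\|u_k^*\|^2+\sum_{t\le s}\|u_k^t-u_k^{t-1}\|^2}{2\eta}-\frac{4L\|v^*\|^2}{R^2E_k^2}.
$$

The budget appears only in the last term. Averaging that term over clients produces $Q^2$.

**Theorem 1 (Arbitrary budgets, noise and fading).** Let Assumptions 1 and 2 hold and $\bar N\ge1$. In every dimension, Paced-FL satisfies (1) and outputs an $\epsilon$-nearly stationary point with probability at least $3/4$ after

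$$
T\le C\bar N\Lambda=C\,\frac{\bar L\Delta}\epsilon\Big[\rho+\omega\rho^2+\sqrt\kappa\,Q\big((1-\gamma)K/\rho^2\big)\Big]
$$

rounds. One further phase of $C\kappa^4\Lambda$ rounds gives a point with $\|\nabla F\|^2\le\epsilon$, again with probability at least $3/4$.

Every accuracy is reachable at every SNR, also when $H>0$. The further phase does not depend on $\Delta$. For $H=0$ it is of lower order as $\epsilon\to0$, so the results below also determine the complexity of the ordinary gradient criterion.

## IV. Convergence Analysis: Lower Bounds

In this section there is no fading, $\bar N\ge C$, and
$$d\ge(CK\kappa\bar NE_K)^C\log(2+1/\tau).$$
The hard instances have $H=0$, so the bounds hold for every $H\ge0$.

**Theorem 2 (Stragglers).** For every budget profile,

$$
T^*\ge c\bar N\big\lfloor c\sqrt\kappa\,Q\big((1+\gamma)K/B^2\big)\big\rfloor
\qquad\text{and}\qquad
T^*\ge c\bar N\big\lfloor c\min\{B,\sqrt\kappa\}\big\rfloor .
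$$

Both bounds hold even if the clients exchange arbitrary noiseless messages after each round.

For the first bound, information must travel around a cycle, and client $k$ couples coordinates at distances of order $1/E_k$. No client can then outrun the others, while their stiffnesses, of order $1/E_k^2$, add. The second bound uses the familiar splitting into odd and even edges [11].

**Theorem 3 (Channel noise).** If $C\le B\le\min\{K,\sqrt\kappa\}$, then for every budget profile,
$$T^*\ge c\bar N\,\frac{B^2}{K^2\tau}.$$

Combining the three theorems gives the characterization.

**Corollary 1 (Minimax round complexity).** If $C\le B\le\min\{K,\sqrt\kappa\}$ and $H\le Bh_0$, then

$$
c\Big[B+\frac{B^2}{K^2\tau}+\sqrt\kappa\,Q\Big(\frac{(1+\gamma)K}{B^2}\Big)\Big]\le\frac{T^*}{\bar N}\le
C\Big[B+\frac{B^2}{K^2\tau}+\sqrt\kappa\,Q\Big(\frac{(1-\gamma)K}{B^2}\Big)\Big].
$$

The range $B\le\sqrt\kappa$ is where local work can reduce the number of noiseless rounds. Beyond it, Theorem 2 matches the one-step rate $\tilde O(\bar N\sqrt\kappa)$ of [17].

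**Corollary 2 (Sharp transition).** In Corollary 1, let $K^2\tau\ge B$. Suppose that a fraction $\pi$ of the clients have $E_k=1$, and the rest have $E_k\ge\sqrt\kappa/B$. Then

$$
T^*\asymp\begin{cases}\bar NB,&\pi B^2\le1-\gamma,\\ \bar N\big(B+\sqrt{\pi\kappa}\big),&\pi B^2\ge1+\gamma.\end{cases}
$$

Indeed, in the upper bound $Q^2$ is at most $B^2/\kappa$ in the first case and $\pi+B^2/\kappa$ in the second. In the second case, Theorem 2 with margin $\gamma/2$ has $Q^2\ge\gamma\pi/4$.

**System-level implication.** Take $\kappa=B^4$ and $\pi=2/B^2$.

- Dropping all stragglers fails, because Assumption 2 allows every other loss to be zero.
- Holding everyone to the stragglers' pace costs $\Omega(\bar N\kappa^{1/2})$ rounds, by Theorem 2 with all budgets equal to one.
- Using partial work costs $\Theta(\bar N\kappa^{1/4})$ rounds.

Partial work can therefore be better than both alternatives by an unbounded factor. Also, since the terms of Corollary 1 add, a poor channel does not magnify the cost of stragglers.

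## V. Conclusions

We determined the round complexity of weakly convex OTA-FL for an arbitrary profile of local budgets. The slowest $1/B^2$ fraction of clients can be ignored, the rest count through a quadratic mean, and channel noise contributes a separate term. Analog transmission attains all three terms at once.

**Limitations and Future Directions.** When $H/\sqrt\epsilon$ is much larger than $B$, Theorem 1 still applies, but we do not prove it optimal. The budgets are fixed in time, gradients are exact, the problem parameters are known, and power is averaged over clients and rounds. The lower bounds need high dimension. We have not optimized the constants or run experiments. Budgets that change unpredictably from round to round are a natural next case.

## VI. Appendix

### A. Proof of Lemma 1

For step $i$ of round $t$, let $p_i=u_k^{t-1}+\eta b_t(z^t-v_i)$. Then $u_k^t=\sum_i(a_i/b_t)p_i$, summed over that round. Optimality of $v_i$ gives $a_i(g_i-p_i)=c_k(v_{i-1}-v_i)$.

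The function $\phi_k$ is convex and $2L$-smooth. The point $\bar v_i$ differs from the query point by $(a_i/A_i)(v_i-v_{i-1})$, and $2La_i^2/A_i\le c_k$. Hence

$$
\begin{aligned}
A_i\phi_k(\bar v_i)-A_{i-1}\phi_k(\bar v_{i-1})-a_i\phi_k(v^*)
&\le a_i\langle g_i,v_i-v^*\rangle+\tfrac{c_k}2\|v_i-v_{i-1}\|^2\\
&=a_i\langle p_i,v_i-v^*\rangle+\tfrac{c_k}2\big(\|v_{i-1}-v^*\|^2-\|v_i-v^*\|^2\big).
\end{aligned}
$$

Sum over $i\le sE_k$. By convexity, the left side is at least $\sum_ia_i\langle u_k^*,v_i-v^*\rangle$. Thus

$$
\sum_{i\le sE_k}a_i\langle p_i-u_k^*,v_i-v^*\rangle\ge-\tfrac{c_k}2\|v^*\|^2 .
$$

Substitute $v_i=z^t-(p_i-u_k^{t-1})/(\eta b_t)$. By Jensen's inequality, round $t$ contributes at most

$$
b_t\langle u_k^t-u_k^*,z^t-v^*\rangle-\tfrac1\eta\langle u_k^t-u_k^*,u_k^t-u_k^{t-1}\rangle .
$$

The last inner product equals $\frac12\big(\|u_k^t-u_k^*\|^2-\|u_k^{t-1}-u_k^*\|^2+\|u_k^t-u_k^{t-1}\|^2\big)$. Summing over $t$ proves the lemma. ∎

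### B. Proof of Theorem 1

*Step 1: the silent clients.* Let $G=\frac1K\sum_{k\in\mathcal S}f_k$. The root mean square of the local gradients is at most $\rho(\|\nabla F\|+h_0)$. At most a fraction $(1-\gamma)/\rho^2$ of the clients is silent. By Cauchy–Schwarz,

$$
\|\nabla F-\nabla G\|\le(1-\tfrac\gamma2)(\|\nabla F\|+h_0),\qquad\text{so}\qquad
\|\nabla F\|+h_0\le\tfrac2\gamma(\|\nabla G\|+h_0). \tag{4}
$$

Condition on the center $\theta$ of a phase. Let $\theta_F$ and $\theta_G$ minimize $F+\frac\lambda2\|\cdot-\theta\|^2$ and $G+\frac\lambda2\|\cdot-\theta\|^2$. Put
$$h=\|\nabla F(\theta_F)\|+h_0=\lambda\|\theta-\theta_F\|+h_0 .$$
Both objectives are $(1-\gamma/4)\lambda$-strongly convex, so (4) gives

$$
\lambda\|\theta_G-\theta_F\|\le(1-\gamma/4)h. \tag{5}
$$

Let $v^*=\theta_G-\theta$, $u_k^*=\nabla\phi_k(v^*)$ and $U^2=\frac1K\sum_{\mathcal S}\|u_k^*\|^2$. Then $\frac1K\sum_{\mathcal S}u_k^*=-\nu v^*$. From (4) and (5),

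$$
\lambda\|v^*\|\le2h,\qquad \|\nabla F(\theta_G)\|+h_0\le6h/\gamma,\qquad U\le7\rho h/\gamma. \tag{6}
$$

*Step 2: one phase.* This step holds for any $\alpha\in(0,1]$, with $R$ and $\eta$ defined from $\alpha$ as above. Let

$$
\ell_t(z)=b_t\big(\langle\hat u^t,z\rangle+\tfrac\nu2\|z\|^2\big),\qquad Z_t(z)=\tfrac{\alpha^2\lambda}2\|z\|^2+\sum_{s\le t}\ell_s(z).
$$

We have $\nabla Z_t(z^t)=b_t(\hat u^t-\hat u^{t-1})$ and $\ell_t(z^t)\le Z_t(z^t)-\min Z_{t-1}$. Strong convexity and telescoping give

$$
\sum_{t\le s}\big(\ell_t(z^t)-\ell_t(v^*)\big)\le\frac{\alpha^2\lambda}2\|v^*\|^2+\sum_{t\le s}\frac{b_t^2\|\hat u^t-\hat u^{t-1}\|^2}{2\alpha^2\lambda}. \tag{7}
$$

Write $\bar u^t=\frac1K\sum_{\mathcal S}u_k^t$, and define the finite quantities

$$
V=\max_t\mathbb E\|\hat u^t-\bar u^t\|^2,\qquad W=\max_t\frac1K\sum_{\mathcal S}\mathbb E\|u_k^t\|^2 .
$$

Since $z^t$ is fixed before the transmission, the $t$-th term on the left of (7) has expectation

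$$
b_t\,\mathbb E\big[\langle\bar u^t+\nu v^*,z^t-v^*\rangle+\tfrac\nu2\|z^t-v^*\|^2\big].
$$

Since $b_t\le2/R$, the last sum in (7) has expectation at most

$$
\frac6{\alpha^2\lambda R^2}\sum_{t\le s}\mathbb E\|\bar u^t-\bar u^{t-1}\|^2+\frac{12V}{\alpha^2\lambda R}.
$$

The first coefficient is at most $1/(2\eta)$. Sum Lemma 1 over $\mathcal S$, divide by $K$, and insert the result. The increments cancel by Jensen's inequality. With $Q=Q((1-\gamma)K/\rho^2)$, we obtain for every $s$

$$
\frac\nu2\sum_{t\le s}b_t\mathbb E\|z^t-v^*\|^2+\frac1{2\eta K}\sum_{\mathcal S}\mathbb E\|u_k^s-u_k^*\|^2\le\mathcal E,
$$
$$
\mathcal E=\Big(\frac{\alpha^2\lambda}2+\frac{4LQ^2}{R^2}\Big)\|v^*\|^2+\frac{U^2}{2\eta}+\frac{12V}{\alpha^2\lambda R}.
$$

By (3), $V\le\omega(W+\rho^2\epsilon)$. Together with (6) and the choice of $R$, this yields

$$
4\eta\mathcal E\le124\rho^2h^2/\gamma^2+\tfrac12(W+\rho^2h_0^2).
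$$

Also $W\le2U^2+4\eta\mathcal E$. Solving these inequalities gives $\mathcal E\le87\alpha^2h^2/(\gamma^2\lambda)$. Since $\nu\ge3\lambda/4$ and $\sum_tb_t=1$, the next center $\theta^+$ satisfies

$$
\lambda\big(\mathbb E\|\theta^+-\theta_G\|^2\big)^{1/2}\le16\alpha h/\gamma,\qquad W\le445\rho^2h^2/\gamma^2. \tag{8}
$$

*Step 3: descent.* For $\alpha=\gamma^2/128$, (5) and (8) give $\lambda^2\mathbb E\|\theta^+-\theta_F\|^2\le(1-\gamma/8)h^2$. Let $F_\lambda(\theta)=\min_{\theta'}\{F(\theta')+\frac\lambda2\|\theta'-\theta\|^2\}$. Using $\theta_F$ as a candidate at $\theta^+$,

$$
2\lambda\big(F_\lambda(\theta)-\mathbb EF_\lambda(\theta^+)\big)\ge(h-h_0)^2-(1-\tfrac\gamma8)h^2\ge\frac\gamma{16}h^2-\frac{16}\gamma h_0^2 .
$$

Sum over the phases and use $\inf F\le F_\lambda\le F$. For a uniformly random phase,

$$
\mathbb Eh^2\le288h_0^2/\gamma^2<3\cdot10^{-4}\gamma^2\epsilon. \tag{9}
$$

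Thus $h\le\gamma\sqrt\epsilon/12$ with probability at least $0.95$. On this event $\theta_F$ witnesses Definition 1.

*Step 4: power and the further phase.* By (2), the mean power in a phase is at most $PW/(\rho^2\epsilon)$. By (8) and (9), its average over phases is below $P$.

For the last claim, run one phase from the output with $\alpha=\gamma^2/(128\kappa)$. The same power bound holds. On the event above, (6) gives $\|\nabla F(\theta_G)\|\le\sqrt\epsilon/2$. By (8) and (9), $L\|\theta^+-\theta_G\|\le\sqrt\epsilon/2$ with probability at least $0.99$. On both events $\|\nabla F(\theta^+)\|^2\le\epsilon$. ∎

### C. Embedding Hard Instances

Auxiliary symbols in the remaining subsections are unrelated to those in Algorithm 1. Hessian bounds are understood almost everywhere. We use chains with randomly hidden coordinates, following [18], [22].

Each construction gives functions $g_k(\xi)$ with average $G$, where $\xi$ includes scalars $z_1,\dots,z_N$. They will have the following properties on the ball $\|\xi\|\le2D$, where $D$ is a large constant times $\sqrt N$.

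- **(a)** Each $g_k$ is $C$-weakly convex and $C\kappa$-smooth. Moreover $|g_k(0)|\le C$, $\|\nabla g_k(0)\|\le C\kappa$ and $G\ge-CN$.
- **(b)** $\frac1K\sum_k\|\nabla g_k\|^2\le B^2\|\nabla G\|^2/(1+\gamma/2)$.
- **(c)** $\|\nabla G\|\ge c$ whenever $z_N<1$.
- **(d)** $\langle\nabla G(\xi),\xi\rangle\ge-C\sqrt N\,\|\nabla G(\xi)\|$.

Let $U$ have orthonormal columns. Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For a large constant $C'$, define

$$
f_k(\theta)=\zeta(\|\theta\|/D)\,g_k(U^\top\theta)+C'\kappa(\|\theta\|-D/2)_+^2 .
$$

**Lemma 2.** These functions are $C$-weakly convex and $C\kappa$-smooth. They satisfy Assumption 2 with $H=0$, and $F(0)-\inf F\le CN$. Also $\|\nabla F\|\ge c$ whenever $z_N<1$ or $\|\theta\|\ge D$.

*Proof.* For $\|\theta\|\ge D$, the first summand has gradient norm at most $C\kappa D$ and Hessian norm at most $C\kappa$. The second has gradient norm at least $C'\kappa D$ and Hessian at least $C'\kappa I$. For large $C'$, each Hessian is positive there, $\|\nabla F\|\ge1$, and the variance of the local gradients is at most $\frac\gamma2\|\nabla F\|^2$. This suffices because (b) and (c) force $B^2\ge1+\gamma/2$.

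For $\|\theta\|\le D$, we have $\nabla f_k=U\nabla g_k+s\theta$. Here $s\ge0$ is common to all clients and vanishes for $\|\theta\|\le D/2$. By (d), minimizing over $s$,

$$
\|\nabla F\|^2\ge(1-CN/D^2)\|\nabla G\|^2\ge\|\nabla G\|^2/(1+\gamma/2).
$$

The variance is that of the $\nabla g_k$, so (b) gives Assumption 2. The other claims follow from (a) and (c). ∎

Take the constants in Lemma 2 with $C\ge2$ and $c\le1$. Replace $f_k$ by $af_k(b\,\cdot)$, where $ab^2=\bar L/C$ and $abc=2\sqrt\epsilon$. The instance is admissible for some $N\asymp\bar N$. The distance in Definition 1 is at most $1/4$ in the original units. Hence **an output fails if $z_N<1/2$ or its norm exceeds $2D$**.

To *hide* a coordinate, give it its own block of $d'$ coordinates of $\theta$. Its column of $U$ is an independent uniform unit vector in that block. If a point of norm at most $2D$ is chosen independently of this vector, the spherical cap bound gives

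$$
\Pr(|\text{hidden coordinate}|\ge\delta)\le2e^{-d'\delta^2/(8D^2)}. \tag{10}
$$

Queries of larger norm reveal nothing about $U$.

### D. Proof of Theorem 2

Fix a small $\vartheta=\vartheta(\gamma)\le1/4$ such that $1/\vartheta$ is an even integer. For positive integers $m,W$, consider the cycle $\mathbb Z_n$ with $n=3mW/\vartheta$. Let $o=\mathbf 1/\sqrt n$.

**Lemma 3.** Let $A_k$ be Laplacians of nonnegatively weighted graphs on $\mathbb Z_n$, with average $\bar A$. Suppose that:

1. $\|A_k\|\le C\kappa$ for all $k$;
2. $\bar A\succeq\vartheta^{-1}I$ on $o^\perp$;
3. $\frac1K\sum_kA_k^2\preceq B^2\bar A^2/(1+\gamma)$;
4. every path of at most $E_k$ edges in graph $k$ ends within cyclic distance $W$ of its start.

Then $T^*\ge Nm$.

*Proof. The functions.* Choose an arc of $3mW$ vertices. Let $I$ be its complement and $O$ its middle third. Put $a=\sqrt n\,\mathbf 1_I/|I|$ and $b=\sqrt n\,\mathbf 1_O/|O|$. Then

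$$
\langle a,o\rangle=\langle b,o\rangle=1,\qquad\|a-o\|^2\le2\vartheta,\qquad\|b\|^2=3/\vartheta,\qquad\|a-b\|^2\le4/\vartheta .
$$

The variables are $p_j\in\mathbb R^n$ and $z_j\in\mathbb R$ for $j\le N$. Write $\iota_j=\langle a,p_j\rangle$, $\varpi_j=\langle b,p_j\rangle$ and $z_0=1$. Fix three scalar functions:

- $\Psi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.
- $\Phi$ is smooth and nondecreasing, zero on $(-\infty,-3]$, constant on $[4,\infty)$, and has slope $1$ on $[-2,3]$.
- $\chi(s)=\frac12(-1-s)_+^2$.

Define

$$
g_k^0=\sum_{j=1}^N\Big[\tfrac12p_j^\top A_kp_j+\chi(\iota_j)+\chi(z_j)-\Psi(z_{j-1})\big(\Phi(\iota_j)+\vartheta\Psi(\varpi_j)\Phi(z_j)\big)\Big].
$$

Property (a) holds because each summand involves only $z_{j-1},p_j,z_j$.

*Property (b).* The gradient of the average $G^0$ in block $p_j$ is $e_j=\bar Ap_j-\alpha_ja-\beta_jb$, where

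$$
\alpha_j=\Psi(z_{j-1})\Phi'(\iota_j)-\chi'(\iota_j)\ge0,\qquad
\beta_j=\vartheta\Psi(z_{j-1})\Psi'(\varpi_j)\Phi(z_j)\ge0 .
$$

Projecting onto $o$ and onto $o^\perp$ gives

$$
\alpha_j+\beta_j\le\|e_j\|,\qquad \|\bar Ap_j\|\le(1+\sqrt{2\vartheta})\|e_j\|+\beta_j\|b\| .
$$

Here $\beta_j\|b\|=O(\sqrt\vartheta)\Psi(z_{j-1})$, with an absolute implied constant. There are two cases.

- If $|\iota_j-\varpi_j|>1$, condition 2 gives $\|\bar Ap_j\|\ge1$. So $\beta_j\|b\|=O(\sqrt\vartheta)\|\bar Ap_j\|$.
- Otherwise, $\beta_j\ne0$ forces $\iota_j\in[-2,3]$, and hence $\Psi(z_{j-1})\le\alpha_j\le\|e_j\|$.

In both cases

$$
\|\bar Ap_j\|\le\big(1+O(\sqrt\vartheta)\big)\|e_j\|. \tag{11}
$$

By condition 3, the variance of the local gradients is at most $\big(\frac{B^2}{1+\gamma}-1\big)\sum_j\|\bar Ap_j\|^2$. For small $\vartheta$, (11) therefore gives (b) with $1+3\gamma/4$ in place of $1+\gamma/2$.

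*Property (c).* Let $j$ be the first index with $z_j<1$, so that $\Psi(z_{j-1})=1$. If $|\iota_j-\varpi_j|>1$, then $\|e_j\|\ge1/2$ by (11). If $\iota_j\le3$, then $\|e_j\|\ge\alpha_j\ge1$. In the remaining case $\varpi_j>2$. Every term of $\partial_{z_j}G^0$ is nonpositive, so $-\partial_{z_j}G^0\ge\vartheta\Phi'(z_j)-\chi'(z_j)\ge\vartheta$.

*Property (d).* The nonnegative numbers $\alpha_j$, $\beta_j$ and $-\partial_{z_j}G^0$ vanish when $\iota_j$, $\varpi_j$ and $z_j$, respectively, exceed $4$. Therefore

$$
\langle\nabla G^0,\xi\rangle\ge-4\sum_j\big(\|e_j\|+|\partial_{z_j}G^0|\big)\ge-4\sqrt{2N}\,\|\nabla G^0\| .
$$

*Dead zones.* The quadratic part is a weighted sum of squared edge differences $s^2$. Obtain $g_k$ by replacing each $s^2$ with
$$\big(|s|-2\delta(1-\Psi(z_N))\big)_+^2 .$$
Nothing changes where $z_N\ge1$. On the ball of radius $2D$, gradients change by at most $\delta'=\delta\cdot\mathrm{poly}(n,N,\kappa)$. The Hessian of the edge part lies between $-\delta'I$ and $(2\|A_k\|+\delta')I$. Where $z_N<1$, the bound $\|\nabla G^0\|\ge\vartheta$ absorbs the change of gradients. So (a)–(d) hold for an inverse-polynomial $\delta<1/(4\sqrt n)$.

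*Progress per round.* Hide every coordinate. Consider round $(j-1)m+i$, with $1\le i\le m$. For client $k$ and $0\le l\le E_k$, let $\mathcal K_l$ consist of:

- all coordinates of $p_{j'}$ and $z_{j'}$ with $j'<j$;
- the coordinates of $p_j$ reachable by at most $l$ edges of graph $k$ from a vertex within distance $(i-1)W$ of $I$.

By condition 4, the latter lie within distance $iW\le mW$ of $I$, so they avoid $O$.

In an idealized run, answer the client's $l$-th query using $g_k$ with all coordinates outside $\mathcal K_l$ set to zero. That query is then independent of the hidden vectors outside $\mathcal K_{l-1}$. Apply (10) and a union bound over all queries and the output. With probability at least $0.9$, all these unseen coordinates are below $\delta$ in absolute value at every such point of norm at most $2D$.

On this event, every edge without an endpoint in $\mathcal K_{l-1}$ is in its dead zone. Every other term involving a coordinate outside $\mathcal K_l$ vanishes near the query. The idealized and real answers therefore agree, and by induction so do the runs. No set $\mathcal K_l$ contains $z_N$ during the first $Nm$ rounds. Hence an output made by then fails with probability at least $0.9$ over the random instance. ∎

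**The first bound.** Let $k_0=\lfloor(1+\gamma)K/B^2\rfloor+1$ and $Q=Q((1+\gamma)K/B^2)$. Put
$$W=2E_K,\qquad m=\lfloor\vartheta^{3/2}\sqrt\kappa\,Q/6\rfloor .$$
We may assume $m\ge1$, so $k_0\le K$. Let $\ell_k\ge2$ be the largest power of two not exceeding $W/\max\{E_k,E_{k_0}\}$. Let $M_\ell$ be the moving average of length $\ell$ on the cycle, and set

$$
A_k=\kappa\big(I-M_{\ell_k}^\top M_{\ell_k}\big).
$$

This is a Laplacian with edges shorter than $\ell_k$. Conditions 1 and 4 follow.

All the $A_k$ are diagonal in the Fourier basis. At frequency $\varphi\in[-\pi,\pi]$, the eigenvalue of $A_k$ is

$$
\kappa\Big(1-\prod_{\ell\in\{2,4,\dots,\ell_k\}}\cos^2(\ell\varphi/4)\Big).
$$

It is nondecreasing in $\ell_k$. Thus $A_k\preceq A_1=\dots=A_{k_0}$ for all $k$, and commutativity gives
$$\frac1K\sum_kA_k^2\preceq A_1\bar A\preceq\frac K{k_0}\bar A^2 .$$
This is condition 3.

A nonzero frequency has $|\varphi|\ge2\pi/n$. Keep only the factor with the largest $\ell\le\ell_k$ satisfying $\ell|\varphi|\le2\pi$. The eigenvalue is at least $\kappa(\ell\varphi/2\pi)^2$. Either $\ell=\ell_k$ or $\ell|\varphi|>\pi$. Since $\ell_k\le n/2$, it is at least $\kappa\ell_k^2/n^2$ in both cases. On $o^\perp$, therefore,

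$$
\bar A\succeq\frac\kappa{n^2}\cdot\frac1K\sum_k\ell_k^2\,I\succeq\frac{\kappa W^2Q^2}{4n^2}I\succeq\vartheta^{-1}I .
$$

This is condition 2, and Lemma 3 gives the first bound.

**The second bound.** Take $W=1$ and $m=\lfloor c\min\{B,\sqrt\kappa\}\rfloor$. Split the clients into two nearly equal groups. One holds the odd edges of the cycle and the other the even edges. Choose the weights so that $\bar A$ is $n^2/\vartheta$ times the cycle Laplacian. This gives condition 2, and condition 4 holds because each graph is a matching. Finally, $\|A_k\|\le6n^2/\vartheta$, so
$$\frac1K\sum_kA_k^2\preceq\frac{6n^2}\vartheta\bar A\preceq6n^2\bar A^2 .$$
Conditions 1 and 3 follow for small $c$. ∎

### E. Proof of Theorem 3

The instance forces the server to learn $N$ Gaussian vectors that are split into noisy shares. We first bound the information that can be gained about one of them.

We use the entropic Gaussian Brascamp–Lieb inequality [23], [24]. Let $\mathsf G$ be the standard Gaussian law, and let orthogonal projections $\Pi_i$ and numbers $c_i\ge0$ satisfy $\sum_ic_i\Pi_i\preceq I$. Then every law $\mathsf P$ satisfies
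$$\sum_ic_i\,\mathrm{KL}(\Pi_i\mathsf P\,\|\,\Pi_i\mathsf G)\le\mathrm{KL}(\mathsf P\,\|\,\mathsf G).$$

**Lemma 4.** Let $X_k=v+r(Y_k-\bar Y)$ for $k\le n$, where $v,Y_1,\dots,Y_n$ are i.i.d. $\mathcal N(0,I/d_0)$ in $\mathbb R^{d_0}$ and $\bar Y$ is the mean of the $Y_k$. Write $X_{-k}$ for the shares other than $X_k$. If $I(X;O)<\infty$, then

$$
I(v;O)\le\Big(\frac n{r^2}+\frac1n\Big)\sum_kI(X_k;O\mid X_{-k}).
$$

*Proof.* Up to scaling, each coordinate of $X$ has precision matrix $\Omega=\Pi/n+(I-\Pi)/r^2$, where $\Pi=\mathbf 1\mathbf 1^\top/n$. Its diagonal entries equal a number $\omega_0\le n^{-2}+r^{-2}$.

Whiten $X$ by $\Omega^{1/2}$. Knowing $v$ is equivalent to knowing the projection $\Pi$. Knowing $X_{-k}$ is equivalent to knowing the projection $\Pi_k$ orthogonal to the $k$-th column of $\Omega^{1/2}$. We have
$$\sum_k\Pi_k=nI-\Omega/\omega_0\preceq nI-\Pi/(n\omega_0).$$
Apply the cited inequality to the law given $O$, and average. This gives $I(v;O)/(n\omega_0)+\sum_kI(X_{-k};O)\le nI(X;O)$. The chain rule completes the proof. ∎

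*The functions.* Let $n=\lfloor K/2\rfloor$, $d_0=\lfloor d/2\rfloor$ and $r=cB\in[1,n]$. For $j\le N$, draw independent copies $(v_j,X_{1j},\dots,X_{nj})$ of the variables in Lemma 4. Call the draw *good* if all inner products between shares are within $1/(100Nr)$ of their means. By Chebyshev's inequality and the assumption on $d$, this has probability at least $0.99$. For a good draw:

- $|\langle X_{ki},v_j\rangle-\mathbf 1\{i=j\}|\le1/(100Nr)$ and $\|v_j\|\le2$;
- the Gram matrix of each client's shares has norm at most $3r^2$.

Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Define gates in the style of [25]:

$$
\Gamma_j(z)=\psi(z_j)\,\psi\Big(\sum_{i<j}\psi(z_i-\tfrac12)^2\Big).
$$

If $\Gamma_j\neq0$, then $z_j<1/2$ and $z_i>3/4$ for all $i<j$. So the gates have disjoint supports. Their gradients and Hessians are bounded by an absolute constant, because the inner sum is at most $1/2$ on the support.

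Let $V$ be smooth and nonincreasing, with $V(0)=0$. Require $V'=0$ on $[-\frac18,\frac18]\cup[2,\infty)$ and $V'=-1$ on $(-\infty,-\frac14]\cup[\frac14,1]$. Let $\mathsf h(s)=s^2/2$ for $|s|\le2$ and $2|s|-2$ otherwise. For a small constant $\eta$ and $p\in\mathbb R^{d_0}$, set

$$
g_k(p,z)=\sum_jV(z_j)+\frac\eta2\|p\|^2+
\begin{cases}
\eta\,\dfrac Kn\displaystyle\sum_j\mathsf h\big(\langle X_{kj},p\rangle-2\Gamma_j(z)\big),&k\le n,\\[3mm]
-\eta^2\dfrac K{K-n}\displaystyle\sum_j\Gamma_j(z)\,\psi(\|p-v_j\|)\,\Phi(z_j),&k>n.
\end{cases}
$$

We call the $j$-th summand in the second line *lock $j$*. For a good draw, property (a) follows from the Gram bound, $r^2\le\kappa$, convexity of $\mathsf h$ and $|\mathsf h'|\le2$.

*Property (c).* We show that $\|\nabla G\|<\eta^2/2$ forces $z_j>1$ for all $j$. The gated terms have $z$-gradient $O(\eta)$. So $|V'(z_j)|<1$, and each $z_j$ satisfies $|z_j|<1/4$ or $z_j>1$.

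Suppose $j$ is the first index with $|z_j|<1/4$. Nearby, $\Gamma_j=1$ and the other gates vanish. Then $\nabla_pG=\eta\nabla J(p)+O(\eta^2)$, where

$$
J(p)=\tfrac12\|p\|^2+\frac1n\sum_{k\le n}\sum_i\mathsf h\big(\langle X_{ki},p\rangle-2\cdot\mathbf 1\{i=j\}\big).
$$

This function is $1$-strongly convex. The shares average to $v_j$, so goodness gives $\|\nabla J(v_j)\|\le1/50$. Thus $\|p-v_j\|<1/4$ for small $\eta$. But then $\partial_{z_j}G\le-\eta^2$, a contradiction.

*Properties (b) and (d).* Let $\mathbb I=\mathbf 1\{\|\nabla G\|\ge\eta^2/2\}$. All gates vanish near any point with $\mathbb I=0$. Put
$$S=\frac1n\sum_{k\le n}\sum_j\mathsf h'\big(\langle X_{kj},p\rangle-2\Gamma_j\big)^2 .$$
Since $s\,\mathsf h'(s)\ge\mathsf h'(s)^2$,

$$
\langle\nabla_pG,p\rangle\ge\eta\big(\|p\|^2+S-C\mathbb I\big). \tag{12}
$$

Hence $S\le C\|\nabla G\|^2$. The variance of the local gradients is at most $C(r^2S+\mathbb I)\le Cr^2\|\nabla G\|^2$. This gives (b) for $r=cB$ and $B\ge C$. Property (d) follows from (12) and from $z_j\partial_{z_j}G\ge0$ when $|z_j|>4$.

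*An idealized run.* Hide $z_1,\dots,z_N$ and leave $p$ visible. We may assume $T\le N/\tau$, since otherwise the theorem holds. There are at most $M=TKE_K$ queries. Order them client by client within each round.

The run keeps a *level* $i$, initially zero, and obeys three rules.

1. When a client $k>n$ makes a query, raise $i$ as long as $i<N$ and $\|p-v_{i+1}\|\le1/2$.
2. Answer each query with $z_{i+1},\dots,z_N$ set to zero and the locks above $i$ deleted.
3. Stop before any transmission that would take the total energy above $100KTP$.

While the level is below $j$, the run does not use the hidden vector of $z_j$. By (10), with probability at least $0.99$, all queries and the output have $|z_j|<1/8$ for $j$ above the current level, or have norm above $2D$. The idealized answers are then the real ones.

On a good draw, (1) shows that the real run exceeds the energy limit with probability at most $0.01$. A protocol that succeeds with probability $3/4$ therefore reaches level $N$ in the idealized run with probability at least $1/2$.

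*Information needed.* Condition throughout on the shared randomness and the hidden vectors. Let $\Theta_t$ record the level increases at the queries of round $t$, and whether the run stops in that round. The sequence $(\Theta_t)$ has entropy at most $(N+1)\log(M+1)$.

Let $O_j$ be the history $\Theta_1,y^1,\Theta_2,y^2,\dots$, cut just after the $\Theta_t$ in which level $j$ is reached. If it is never reached, $O_j$ is the whole history. Let $X_{<j}$ denote all shares of $v_1,\dots,v_{j-1}$.

The query that reaches level $j$ is determined by $O_j$ and $X_{<j}$. Its $p$-part is within $1/2$ of $v_j$. Every ball of radius $1/2$ has prior probability at most $\Pr(\chi^2_{d_0}\le d_0/4)\le e^{-d_0/4}$. Fano's inequality and Lemma 4 give

$$
\frac{d_0}8-1\le I(v_j;O_j\mid X_{<j})\le\frac K{r^2}\sum_{k\le n}I(X_{kj};O_j\mid\mathcal G_{kj}). \tag{13}
$$

Here $\mathcal G_{kj}$ consists of all shares of the other clients, together with $X_{k1},\dots,X_{k,j-1}$. The extra shares in this conditioning are independent of the first $j$ copies, so they can only increase the information.

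*Information available.* Fix $k$, expand the terms on the right of (13) by the chain rule in time, and sum over $j$. By the chain rule in $j$, the terms for the $\Theta_t$ total at most their entropy.

Now fix the history just before $y^t$, and let its level be $i$. Only the indices $j>i$ contribute for $y^t$. Their terms sum to
$$I\big(X_{k,i+1},\dots,X_{kN};\,y^t\mid\text{history},\mathcal G_{k,i+1}\big).$$
Under this conditioning, every signal except $x_k^t$ is determined. The sum is thus at most $\mathbb E[\|x_k^t\|^2\mid\text{history}]/(2\sigma^2)$, by the Gaussian channel bound. Summing (13) over $j$ and using rule 3,

$$
N\Big(\frac{d_0}8-1\Big)\le\frac K{r^2}\Big(\frac{50KTP}{\sigma^2}+K(N+1)\log(M+1)\Big).
$$

The assumption on $d$ absorbs the last term. Since $P/\sigma^2=\tau d$, we conclude that $T\ge cNr^2/(K^2\tau)$. ∎
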